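\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Estimating Feature Relevance from Biased Data Sets with Many Feature Values: The Minimax Rate at Every Level of Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the relevance of a feature for an action can be learned from logged bandit data. Suppose there are $n$ records, the feature takes $b$ values, and inverse propensities are at most $M$. The main theorem of Atan, Zame, Feng and van der Schaar gives a worst-case error of order $\sqrt{Mb/n}$. For the absolute loss, optimal estimators of the $L_1$ distance reduce this to $\sqrt{Mb/(n\ln b)}$. We show that, at confidence $1-e^{-t}$, the minimax error over Lipschitz losses has order
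\[
\min\Big\{1,\ \sqrt{\tfrac{b}{nL}}+\tfrac1L\ln\Big(1+\sqrt{\tfrac{MbL}{n}}\Big)+\sqrt{\tfrac{Mt}{n}}\Big\},\qquad L=\ln(e+b/t),
\]
with no restriction on the relative sizes of the parameters. A small fixed accuracy $\varepsilon$ therefore costs of order $b/\ln b+Mb^{1-\Theta(\varepsilon)}$ records. When $M$ grows as a power of $b$, this is polynomially fewer than either earlier guarantee requires. We also prove an empirical-variance bound that, up to a universal constant, dominates the original theorem term by term.
\end{abstract}

\section{Introduction}

A physician who wants to personalize a treatment must first find out which attributes of a patient matter for it. Hospital records are an awkward source for this. They show the outcome of a treatment only for those who received it, and those patients were not a random selection. An attribute such as a diagnostic code or a combination of genetic markers can also take so many values that most of them never appear together with the treatment. Advertisers and educators who work from logs face the same difficulty.

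Atan, Zame, Feng and van der Schaar~\cite{atan} measure the relevance $g$ of a feature by the average loss between the mean reward given the feature and the overall mean reward. Let the loss be $B$-Lipschitz, let the feature take $b$ values, and let $M$ bound the inverse propensities. Their Theorem~1 states that, with probability $1-3e^{-t}$, the importance-weighted plug-in estimate of $g$ has error at most a constant times
\begin{equation}\label{eq:old}
B\Bigg(\sqrt{\frac{b\,t\,\bar V_n}{n}}+\sqrt{\frac{t\,V_n}{n}}+\frac{Mbt}{n}\Bigg)+\sqrt{\frac{b+t}{n}},
\end{equation}
where $\bar V_n$ and $V_n$ are sample variances. This is informative only when $n\gg Mb$. In~\cite{atan}, $M$ is at least the number of actions, so the requirement is severe in the many-action problems that motivate the method.

This paper replaces~\eqref{eq:old} by the minimax rate and constructs an estimator that attains it. Table~\ref{tab:compare} gives the comparison. For an example, let $M=\sqrt b$ treatments be assigned uniformly at random, and let $n=Mb/(\ln b)^{10}$. A given treatment is then observed with a vanishing fraction of the feature values, and the first two error bounds in the table diverge. Its relevance can nevertheless be estimated with error of order $\ln\ln b/\ln b$, and in the worst case no better.

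\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{Worst-case orders at fixed confidence, for large $b$}\label{tab:compare}
\begin{tabular}{|l|l|l|}
\hline
 & Error & Records for small fixed $\varepsilon$\\ \hline
Plug-in~\cite{atan} & $\sqrt{Mb/n}$ & $Mb$\\ \hline
Via~\cite{jhw}, absolute loss & $\sqrt{Mb/(n\ln b)}$ & $Mb/\ln b$\\ \hline
Theorems~\ref{thm:upper} and~\ref{thm:lower} & $\cE$, defined in~\eqref{eq:rate} & $b/\ln b+Mb^{1-\Theta(\varepsilon)}$\\ \hline
\end{tabular}
\end{table}

Two aspects of the result deserve mention. The distribution of the feature is arbitrary and unknown, and the logging policy may depend on all the other features. In addition, the dependence of~\eqref{eq:old} on sample variances need not be given up. A second tuning of our estimator divides the first term of~\eqref{eq:old} by $\sqrt{t\ln(e+b/t)}$, replaces $bt$ by $b+t$ in the third, and removes the fourth (Theorem~\ref{thm:emp}).

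Section~2 reviews earlier work and Section~3 sets out the model. Section~4 builds the estimator and states the main theorems, and Section~5 summarizes it as pseudo-code. Section~6 treats unbounded weights and continuous features, and Section~7 concludes. The Appendix contains the proofs.

\section{Related Work}

The nearest result in subject is the estimation of the $L_1$ distance between two distributions on $b$ points. Following Valiant and Valiant~\cite{vv}, Jiao, Han and Weissman~\cite{jhw} obtained the rate $\sqrt{b/(n\ln n)}$ for $n\gtrsim b/\ln b$ and $\ln n\lesssim\ln b$. For the absolute loss, relevance is the mean reward times the $L_1$ distance between the feature distribution and its reward-weighted version. Rejection sampling produces draws from the latter at the cost of a factor $M$, which explains the second row of Table~\ref{tab:compare}. Our rate agrees with theirs when $M$ and the confidence level are fixed, and shows that this reduction can be far from optimal when $M$ is large. Hao and Orlitsky~\cite{ho} treat all Lipschitz additive functionals of a single distribution, with nearly tight dependence on the confidence level. Their problem has no overlap parameter.

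The nearest idea in the bandit literature is due to Kong, Valiant and Brunskill~\cite{kvb}. They estimate the optimal value of a linear bandit with Gaussian contexts from sublinearly many samples, using the contexts of other arms as unlabeled data. Records of other actions play the same role here. The two regimes of our middle term parallel those found for a population of equally weighted coins, each tossed equally often~\cite{tkv,vkvk}. Rates of order $\ln\ln b/\ln b$ occur for bounded normal means~\cite{cl}, and for optimal policy values in a weak-signal model with known standard errors~\cite{kcbk}. Average treatment effects with a large discrete confounder are studied in~\cite{zbhk,ts}. There the difficulty comes from unknown propensities, whereas ours remains when they are known.

As for technique, unbiased estimation of a smooth approximation and lower bounds from moment-matched priors come from~\cite{lns,cl,wy,jvhw}. From~\cite{jhw} we borrow the use of square roots to obtain pointwise approximation bounds, and the use of a pilot sample to localize. Complex analysis is applied to Poisson functionals in~\cite{pw}. Our identity~\eqref{eq:fock} is the Poisson chaos expansion~\cite{lp} written as a Bargmann--Fock norm, and clipping is a standard device for obtaining sub-Gaussian deviations~\cite{catoni}. The new ingredient is Lemma~\ref{lem:cell}. It smooths with a rotation-invariant kernel, which removes the singularity at zero probability without raising the degree in the reward. As a result, $M$ enters the exponent of the variance only through a logarithm.

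\section{Data}

We work in the model of~\cite{atan}. There are $n$ independent, identically distributed records $(\boldsymbol X_j,A_j,R_j^{\rm obs})$. The vector $\boldsymbol X$ has $d$ coordinates, called feature types. The action $A$ is one of $k$ possibilities, drawn from a known logging policy $p_0(\cdot\,|\,\boldsymbol X)$. Each action has a potential reward $R(a)\in[0,1]$, and only $R^{\rm obs}=R(A)$ is recorded. Fix an action $a$ and a feature type $i$, and write $X\in\{1,\dots,b\}$ for the $i$-th coordinate of $\boldsymbol X$.

\begin{assumption}[Overlap]\label{ass:overlap}
$p_0(a\,|\,\boldsymbol x)\ge 1/M$ for every $\boldsymbol x$.
\end{assumption}

\begin{assumption}[Unconfoundedness]
Given $\boldsymbol X$, the action is independent of the potential rewards.
\end{assumption}

Let $U=\mathbb I(A=a)R^{\rm obs}/p_0(a\,|\,\boldsymbol X)$ be the importance-weighted reward, and put
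\[
p_x=\Pr(X=x),\quad r_x=\E[U\,|\,X=x],\quad \sigma_x^2=\Var(U\,|\,X=x),\quad \bar r=\E U .
\]
If $p_x=0$, set $r_x=\sigma_x=0$. The assumptions give $r_x=\E[R(a)\,|\,X=x]\in[0,1]$, as well as $0\le U\le M$ and $\E[U^2\,|\,X=x]\le M$.

Let $V_n$ be the unbiased sample variance of $U_1,\dots,U_n$. Let $V_n(x)$ be that of the $N(x)$ records with value $x$, taken to be zero if $N(x)\le1$, and let $\bar V_n=\sum_xN(x)V_n(x)/n$. Throughout,
\[
0<\delta\le 1/10,\qquad t=\ln(1/\delta),\qquad L=\ln(e+b/t).
\]
The letters $c,C$ denote positive universal constants that may change from line to line.

\section{The Algorithm}

In outline, the estimator has three steps.
\begin{enumerate}[A.]
\item Part of the data is used to center and scale the rewards.
\item The contribution of each feature value to the relevance is replaced by a smooth surrogate, which is estimated without bias.
\item These estimates are used as corrections to the plug-in estimate, and each correction is clipped.
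\end{enumerate}

\subsection{True Relevance}

Let $\ell$ be $B$-Lipschitz on $[-1,1]$, and extend it to $\mathbb R$ with the same constant. As in~\cite{atan}, the relevance of feature type $i$ for action $a$ is
\[
g=g(a,i)=\sum_{x=1}^b p_x\,\ell(r_x-\bar r).
\]
We do not need $\ell$ to be monotone.

\subsection{A Smooth Surrogate}\label{sec:surrogate}

After rescaling, a feature value contributes $\lambda\varphi(q/\lambda)$. Here $\lambda$ is its expected count, $q$ is its expected total reward, and $\varphi$ is $1$-Lipschitz on $[-1,1]$ with $\varphi(0)=0$. We smooth this function twice, using an integer degree $K\ge1$ and a bandwidth $\Omega>0$.

Let $\mathcal J_K$ be Jackson's kernel~\cite[Ch.~7]{dl}. It is an even, nonnegative trigonometric polynomial of degree at most $K$, with $\int_{-\pi}^\pi\mathcal J_K=1$ and $\int_{-\pi}^{\pi}|\phi|\mathcal J_K(\phi)\,d\phi\le C/K$. Define a polynomial $P$ of degree at most $K$, and a function $h$ on $\mathbb R^2$, by
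\[
P(\cos\phi)=\int_{-\pi}^{\pi}\varphi(\cos(\phi-\phi'))\,\mathcal J_K(\phi')\,d\phi',\qquad
h(z)=|z|^2P\Big(\frac{z_1^2-z_2^2}{|z|^2}\Big),\quad h(0)=0 .
\]

Next, fix a nonzero, real, smooth, radial function supported in the disc of radius $1/2$. Let $\kappa$ be the square of its Fourier transform, normalized to be a probability density on $\mathbb R^2$. It is radial, and by the Paley--Wiener theorem it extends to an entire function on $\mathbb C^2$ with
\begin{equation}\label{eq:pw}
|\kappa(z)|\le C(1+|z|)^{-6}e^{|\operatorname{Im}z|}.
\end{equation}
The function $H(z)=\int_{\mathbb R^2}h(v)\,\Omega^2\kappa(\Omega(z-v))\,dv$ is entire and is even in each coordinate. Hence there is an entire function $F(\lambda,q)$ with
\[
H(z)=F(z_1^2+z_2^2,\ z_1^2-z_2^2).
\]
This is the surrogate. Given observations $Y_1,\dots,Y_N$, we estimate it by
\begin{equation}\label{eq:Fhat}
\widehat F=\Big[\prod_{l=1}^N\big(1+\partial_\lambda+Y_l\,\partial_q\big)F\Big](0,0),
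\end{equation}
which is a finite linear combination of the Taylor coefficients of $F$.

\subsection{Estimated Relevance}

If $b<t$, add values of probability zero until $b=\lceil t\rceil$. If $n<3t$, output $\ell(0)$.

Let $\hat r$ and $V'$ be the sample mean and unbiased sample variance of $U$ over the first $\lceil n/2\rceil$ records. Put $m=n/50$ and draw two independent $\Poi(m)$ numbers. Take disjoint \emph{pilot} and \emph{main} samples of these sizes from the remaining records; if there are too few, output $\ell(0)$. For each value $x$, let $N_x$ and $\bar U_x$ be the count and the mean of $U$ in the main sample. Let $N'_x$ and $\bar U'_x$ be those in the pilot sample, let $S_x$ be the pilot sum of squares about $\bar U'_x$, and let $S=\sum_xS_x$. Empty means are zero.

Given centers $c_x$ and scales $s_x>0$, define
\[
f(u)=\frac{\ell(u-\hat r)-\ell(0)}{B},\qquad \varphi_x(y)=\frac{f(c_x+s_xy)-f(c_x)}{s_x}.
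\]
Let $\widehat F_x$ be~\eqref{eq:Fhat} for the function $\varphi_x$, evaluated at the values $Y=(U-c_x)/s_x$ of the main records with $X=x$. The plug-in and surrogate estimates of the contribution of $x$ are
\[
\Pi_x=N_xf(\bar U_x),\qquad Z_x=N_xf(c_x)+s_x\widehat F_x .
\]
Writing $[\,\cdot\,]_\tau$ for projection onto $[-\tau,\tau]$, we estimate relevance by
\begin{equation}\label{eq:G}
\widehat G=\ell(0)+\frac Bm\sum_{x=1}^b\Big(\Pi_x+\big[Z_x-\Pi_x\big]_{\Delta/t}\Big).
\end{equation}

It remains to choose the parameters. Define
\begin{equation}\label{eq:rate}
\cE=\min\Bigg\{1,\ \sqrt{\frac{b}{nL}}+\frac1L\ln\Bigg(1+\sqrt{\frac{MbL}{n}}\Bigg)+\sqrt{\frac{Mt}{n}}\Bigg\}.
\end{equation}
Table~\ref{tab:tuning} lists two tunings, which we call $\widehat G_1$ and $\widehat G_2$. In it, $C_1=\max(3C_0,5)$ with $C_0$ from Lemma~\ref{lem:cell}, and $C_2$ is a sufficiently large universal constant. If the first tuning gives $K=0$, we set $\widehat G_1=\ell(0)$.

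\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.8}
\caption{The two tunings}\label{tab:tuning}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $c_x$ & $s_x$ & $K$ & $\Omega$ & $\Delta$\\ \hline
$\widehat G_1$ & $1/2$ & $1$ & $\lfloor 1/(C_1\cE)\rfloor$ & $K\sqrt{b/n}$ & $C_2\,n/K$\\ \hline
$\widehat G_2$ & $\bar U'_x$ & $C_1\sqrt{\frac{S_x+M^2L}{N'_x+L}}$ & $\lceil\Omega\sqrt n\,\rceil$ & $\sqrt{L/C_1}$ & $C_2\big(\sqrt{bS/L}+\sqrt{ntV'}+Mb\big)$\\ \hline
\end{tabular}
\end{table}

\subsection{Thresholds}

A threshold for keeping a feature should reflect the error in its estimated relevance. Our main result identifies that error up to universal constants.

\begin{theorem}\label{thm:upper}
For all $n,b,M,\delta$ and every $B$-Lipschitz loss, with probability at least $1-9\delta$,
\[
|\widehat G_1-g|\le CB\,\cE .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\ell(u)=|u|$, $n\ge1$, $b\ge2$ and $M\ge2$. Suppose there are two actions and $p_0(a\,|\,\boldsymbol x)=1/M$ for all $\boldsymbol x$. For every estimator $\widetilde G$, randomized or not, there is a distribution of features and binary rewards under which
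\[
\Pr\big(|\widetilde G-g|\ge c\,\cE\big)>\delta .
\]
\end{theorem}

Replacing $\delta$ by $\delta/9$ at most doubles $t$ and $\cE$, so the two theorems match. The lower bound also covers the strictly increasing loss $|u|+2u$, which has the same relevance as $|u|$.

Each term of $\cE$ has its own source. The first is the price of not knowing the feature distribution. It does not involve $M$, because every record reveals $X$. The second is the price of seeing few rewards. It has order $\sqrt{Mb/(nL)}$ when $n\ge MbL$, and grows only logarithmically as $n$ falls below that level. The third is the price of estimating a single mean.

To convert the rate into a sample size, let
\[
n_\varepsilon=\frac{b}{\varepsilon^2L}+\frac{MbL}{(e^{\varepsilon L}-1)^2}+\frac{Mt}{\varepsilon^2},\qquad 0<\varepsilon<1 .
\]
If $n\ge n_\varepsilon$ then $\cE\le3\varepsilon$, and if $\cE\le\varepsilon$ then $n\ge n_\varepsilon/3$. For fixed $\delta$, small fixed $\varepsilon$ and large $b$, this gives the last entry of Table~\ref{tab:compare}.

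The second tuning adapts to the observed variances.

\begin{theorem}\label{thm:emp}
For all $n\ge2$, all $b,M,\delta$ and every $B$-Lipschitz loss, with probability at least $1-9\delta$,
\[
|\widehat G_2-g|\le CB\Bigg(\sqrt{\frac{b\,\bar V_n}{nL}}+\sqrt{\frac{t\,V_n}{n}}+\frac{M(b+t)}{n}\Bigg).
\]
\end{theorem}

\subsection{Relevant Feature Types}\label{sec:select}

For each pair $(a,i)$, run both tunings with $\delta/(18dk)$ in place of $\delta$. Let $\widehat G(a,i)$ be the estimate with the smaller error bound, and let $\tau(a,i)$ be that bound. Given a level $g_0$, keep feature type $i$ for action $a$ when $\widehat G(a,i)>g_0+\tau(a,i)$. By a union bound, with probability at least $1-\delta$ this rule discards every pair with $g(a,i)\le g_0$ and keeps every pair with $g(a,i)>g_0+2\tau(a,i)$. It can take the place of the selection step in~\cite{atan}.

\section{Pseudo-code for the Algorithm}

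Apart from the cases in which the output is $\ell(0)$, the procedure for one pair $(a,i)$ is as follows.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Input:} the records, the propensities, $\ell$, $B$, $M$, $\delta$.\\[3pt]
\textbf{Step A.} Compute the $U_j$ and split the data. Compute $\hat r$, $V'$ and the pilot statistics. Read $c_x,s_x,K,\Omega,\Delta$ from Table~\ref{tab:tuning}.\\[3pt]
\textbf{Step B.} For each $x$, form the surrogate of $\varphi_x$. Compute $\widehat F_x$, $Z_x$ and $\Pi_x$ on the main sample.\\[3pt]
\textbf{Step C.} Clip and sum as in~\eqref{eq:G}.\\[3pt]
\textbf{Output:} $\widehat G$ and its error bound, for use in Section~\ref{sec:select}.
}}
\end{center}

\section{Extension: Unbounded Weights and Continuous Features}

A few contexts with very small propensity can make $M$ large. Theorem~\ref{thm:upper} needs only an average over the other features, provided the weighted rewards are truncated, as in~\cite{ionides}.

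\begin{theorem}\label{thm:unbounded}
Replace Assumption~\ref{ass:overlap} by the condition $\E[1/p_0(a\,|\,\boldsymbol X)\,|\,X=x]\le M$ for all $x$. Then Theorem~\ref{thm:upper} holds for $\widehat G_1$ computed from $\min(U,\sqrt{Mn/t})$.
\end{theorem}

Now let $X$ take values in $[0,1]$, and suppose that $r_x=\E[R(a)\,|\,X=x]$ is $\Gamma$-Lipschitz in $x$. Let $g=\E\,\ell(r_X-\E r_X)$. Let $\hat p_0$ be propensities that are fixed in advance or fitted on independent data, and put
\[
U=\min\big(\mathbb I(A=a)/\hat p_0(a\,|\,\boldsymbol X),\,M\big)R^{\rm obs},\qquad
\operatorname{bias}=\E\big|\E[U\,|\,X]-r_X\big| .
\]
For this setting, Theorem~2 of~\cite{atan} gives an error of order $n^{-1/3}$ plus the bias. Finer bins now do better.

\begin{theorem}\label{thm:cont}
Let $t\le n^{1/4}$. Compute $\widehat G_2$ and $\bar V_n$ using $b=\lceil(n\ln n)^{1/3}\rceil$ equal bins as feature values. With probability at least $1-9\delta$,
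\[
|\widehat G_2-g|\le CB\Bigg(\frac{\sqrt{\bar V_n}+\Gamma}{(n\ln n)^{1/3}}+\sqrt{\frac{t\,V_n}{n}}+\frac{M(\ln n)^{1/3}}{n^{2/3}}+\operatorname{bias}\Bigg).
\]
\end{theorem}

\section{Conclusion}

We have found the minimax error for feature relevance as a joint function of the sample size, the number of feature values, the overlap and the confidence level. Under poor overlap it is much smaller than earlier bounds suggest. The results are statistical: we have not optimized constants or studied numerical performance. Optimality is in the worst case over losses and distributions, so a smooth loss, or a test of exact irrelevance, may need fewer records. We make no optimality claim for Theorem~\ref{thm:cont}.

\section*{Appendix}

We start with five lemmas. Lemmas~\ref{lem:conc} and~\ref{lem:test} are known, and the remaining three are proved here. The proofs of the theorems follow.

\begin{lemma}[\cite{blm}; part (c) is Theorem 10 of \cite{mp}]\label{lem:conc}
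Let $u>0$.
\begin{enumerate}[(a)]
\item A sum of independent centered variables, bounded by $T$ in absolute value and with total variance $v$, has absolute value at most $\sqrt{2vu}+Tu$ with probability at least $1-2e^{-u}$.
\item The mean of $N$ i.i.d.\ variables in an interval of length $T$ is within $T\sqrt{u/(2N)}$ of its expectation with probability at least $1-2e^{-u}$.
\item For $N\ge2$ such variables, with variance $\sigma^2$ and unbiased sample variance $V$, we have $\sigma\le\sqrt V+T\sqrt{2u/(N-1)}$ with probability at least $1-e^{-u}$.
\item If $N\sim\Poi(\lambda)$, then $\Pr(N\le\lambda/2)\le e^{-\lambda/8}$, and $\Pr(N\ge v)\le(e\lambda/v)^v$ for $v>\lambda$.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Ch.~2]{tsybakov}}]\label{lem:test}
The two error probabilities of any test between $P_0$ and $P_1$ sum to at least
$\int\min(dP_0,dP_1)=1-\TV(P_0,P_1)\ge\frac12e^{-\operatorname{KL}(P_1\|P_0)}$.
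\end{lemma}

A minimum of products is at least the product of the minima. So for $P_j=Q_j^{\otimes J}$, the two error probabilities sum to at least $(1-\TV(Q_0,Q_1))^J$.

\begin{lemma}\label{lem:cell}
Let $\varphi,K,\Omega$ be as in Section~\ref{sec:surrogate}. Let $N\sim\Poi(\lambda)$. Independently, let $Y_1,Y_2,\dots$ be i.i.d.\ with mean $y\in[-\frac12,\frac12]$ and variance $\sigma^2<\infty$. For a universal constant $C_0$,
\begin{align}
|\E\widehat F-\lambda\varphi(y)|&\le C\big(\lambda/K+\sqrt\lambda/\Omega+\Omega^{-2}\big),\label{eq:bias}\\
\Var\widehat F&\le C\,\Omega^{-2}(\lambda+\Omega^{-2})\,e^{C_0\Psi},\qquad \Psi=\Omega^2+K\ln\big(1+\sigma^2\Omega^2/K\big).\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
\emph{Approximation and growth.} The properties of $\mathcal J_K$ give $|P-\varphi|\le C/K$ and $|P|\le1$ on $[-1,1]$, and show that $\phi\mapsto P(\cos\phi)$ is $1$-Lipschitz. In polar coordinates $h(z)=|z|^2P(\cos2\phi)$, so $h$ is $C^1$ and $|\nabla h(z)|\le3|z|$. By~\eqref{eq:pw}, for real $z$,
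\begin{equation}\label{eq:Hh}
|H(z)-h(z)|\le\int3\Big(|z|+\frac{|v|}\Omega\Big)\frac{|v|}{\Omega}\,\kappa(v)\,dv\le C\big(|z|/\Omega+\Omega^{-2}\big).
\end{equation}
The identity $\nabla H(z)=\int\nabla h(v)\,\Omega^2\kappa(\Omega(z-v))\,dv$ holds on $\mathbb R^2$, and hence on $\mathbb C^2$ since both sides are entire. Using~\eqref{eq:pw} again,
\begin{equation}\label{eq:grad}
|\nabla H(z)|\le C\big(|z|+\Omega^{-1}\big)e^{\Omega|\operatorname{Im}z|},\qquad z\in\mathbb C^2 .
\end{equation}

\emph{Degree in $q$.} Let $O_\phi$ be rotation by $\phi$. Because $\kappa$ is radial,
\[
H(O_\phi z)=\int h(O_\phi v)\,\Omega^2\kappa(\Omega(z-v))\,dv ,
\]
which is a trigonometric polynomial of degree at most $K$ in $2\phi$. For $z=(\sqrt\lambda,0)$ it equals $F(\lambda,\lambda\cos2\phi)$ and is even in $\phi$, so it is a polynomial of degree at most $K$ in $\cos2\phi$. Thus $\partial_q^{K+1}F$ vanishes on the real open set $\{|q|<\lambda\}$, and hence everywhere. So $F$ has degree at most $K$ in $q$.

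\emph{Mean and variance.} By~\eqref{eq:grad}, $|F(\lambda,q)|\le C_\Omega\,e^{(|\lambda|+|q|)/4}$ on $\mathbb C^2$ for some finite $C_\Omega$. Cauchy's estimate on circles of radii $4j$ and $4l$ shows that $F_{jl}=\partial_\lambda^j\partial_q^lF(0,0)$ satisfies $|F_{jl}|\le C_\Omega(e/4)^{j+l}$. Hence $\sum_{j,l}F_{jl}s^{-j}u^{-l}$ is the density of a finite complex measure $\mu$ with respect to the uniform law on the torus $|s|=|u|=1$. Since $\int s^ju^l\,d\mu=F_{jl}$,
\[
F(\lambda,q)=\int e^{s\lambda+uq}\,d\mu,\qquad \widehat F=\int W_{s,u}\,d\mu,\qquad W_{s,u}=\prod_{l=1}^N(1+s+uY_l).
\]
Put $q=\lambda y$. The Poisson generating function gives $\E W_{s,u}=e^{s\lambda+uq}$ and
\[
\E\,W_{s,u}\overline{W_{s',u'}}=e^{s\lambda+uq}\,\overline{e^{s'\lambda+u'q}}\,
\exp\Big(\lambda(s+uy)\overline{(s'+u'y)}+\lambda\sigma^2u\overline{u'}\Big).
\]
Let $\zeta_1,\zeta_2$ be independent standard complex Gaussians, with $\E|\zeta_j|^2=1$, and set
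\[
\tilde\lambda=\lambda+\sqrt\lambda\,\zeta_1,\qquad \tilde q=q+\sqrt\lambda\,(y\zeta_1+\sigma\zeta_2).
\]
The variables $e^{s\tilde\lambda+u\tilde q}$ satisfy the same two moment formulas as $W_{s,u}$. Both families are bounded in $L^2$, so we may integrate against $\mu$. This gives $\E\widehat F=F(\lambda,q)$ and
\begin{equation}\label{eq:fock}
\Var\widehat F=\E\big|F(\tilde\lambda,\tilde q)-F(\lambda,q)\big|^2=:Q(\sigma^2).
\end{equation}
Let $z^0=\big(\sqrt{(\lambda+q)/2},\sqrt{(\lambda-q)/2}\big)$. Then $|z^0|=\sqrt\lambda$, $H(z^0)=F(\lambda,q)$ and $h(z^0)=\lambda P(y)$. So~\eqref{eq:Hh} proves~\eqref{eq:bias}.

\emph{Bounding $Q$.} We may assume $\lambda>0$. Let $z_1,z_2$ be square roots of $(\tilde\lambda\pm\tilde q)/2$ with nonnegative real parts. As $|y|\le\frac12$, we have $|z_j+z_j^0|\ge z_j^0\ge\sqrt\lambda/2$. Therefore $|z_j-z_j^0|\le\frac32|\zeta_1|+\sigma|\zeta_2|$, and
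\[
|z-z^0|\le\rho:=3(|\zeta_1|+\sigma|\zeta_2|).
\]
Integrating~\eqref{eq:grad} along the segment from $z^0$ to $z$,
\[
|H(z)-H(z^0)|\le C\rho\big(\sqrt\lambda+\rho+\Omega^{-1}\big)e^{\Omega\rho}\le C\Omega^{-1}\big(\sqrt\lambda+\Omega^{-1}\big)e^{3\Omega\rho}.
\]
Since $\E e^{v|\zeta_j|}\le e^{v^2/2}\,\E e^{|\zeta_j|^2/2}=2e^{v^2/2}$, we obtain, for every $\sigma\ge0$,
\begin{equation}\label{eq:crude}
Q(\sigma^2)\le C\Omega^{-2}(\lambda+\Omega^{-2})\exp\big(C\Omega^2+C\sigma^2\Omega^2\big).
\end{equation}

Now we use the degree bound. The difference in~\eqref{eq:fock} is a polynomial of degree at most $K$ in $\sigma\zeta_2$, with coefficients that depend on $\zeta_1$ but not on $\sigma$. Distinct powers of $\zeta_2$ are orthogonal. Hence $Q$ is a polynomial of degree at most $K$ in $\sigma^2$ with nonnegative coefficients.

Let $v=\sigma^2\Omega^2/K$. If $v\le1$, then $\sigma^2\Omega^2\le2K\ln(1+v)$, and~\eqref{eq:crude} gives~\eqref{eq:var}. If $v>1$, then $Q(\sigma^2)\le v^KQ(K/\Omega^2)$. Applying~\eqref{eq:crude} to $Q(K/\Omega^2)$ and using $K\le2K\ln(1+v)$ gives~\eqref{eq:var} again.
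\end{proof}

For the next lemma, the main sample is an exact Poisson sample of mean size $m$, and $\hat r$ and the tuning parameters are held fixed. The data of different feature values are then independent. Write
\[
\lambda_x=mp_x,\qquad \theta_x=\lambda_xf(r_x),\qquad w_x=\lambda_x\big(\sigma_x^2+(r_x-\hat r)^2\big),
\]
and $w=\sum_xw_x=m\big(\Var U+(\bar r-\hat r)^2\big)$.

\begin{lemma}\label{lem:clip}
Let $U$ and $\hat r$ lie in $[0,T]$. Suppose all but at most $3t$ feature values are designated good, and
\[
\sum_{x\ \rm good}|\E Z_x-\theta_x|\le\Delta,\qquad t\Big(w+\sum_{x\ \rm good}\Var Z_x\Big)\le\Delta^2,\qquad Tt\le\Delta .
\]
Then $|\widehat G-g|\le B\big(C\Delta/n+|\hat r-\bar r|\big)$ with probability at least $1-4\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
The number $\ell(0)+(B/m)\sum_x\theta_x=\sum_xp_x\ell(r_x-\hat r)$ is within $B|\hat r-\bar r|$ of $g$. It suffices to show that the sum in~\eqref{eq:G} is within $C\Delta$ of $\sum_x\theta_x$.

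\emph{The plug-in terms.} Since $f$ is $1$-Lipschitz and $f(\hat r)=0$, we have $|\Pi_x-\theta_x|\le|I_x|+|I'_x|$. Here $I_x$ is the sum of $U-r_x$ over the main records with value $x$, and $I'_x=(N_x-\lambda_x)(r_x-\hat r)$. These are centered compound Poisson variables with jumps bounded by $T$, and their variances add up to $w_x$. Thus $\E(\Pi_x-\theta_x)^2\le2w_x$. Because $e^v-1-v\le v^2$ for $|v|\le1$, both have moment generating function at most $e^{u^2w_x}$ for $|u|\le1/T$. By symmetrization and convexity, for $|u|\le1/(4T)$,
\[
\E e^{u(\Pi_x-\E\Pi_x)}\le\E\cosh\big(2u(\Pi_x-\theta_x)\big)\le\tfrac12\E\cosh(4uI_x)+\tfrac12\E\cosh(4uI'_x)\le e^{16u^2w_x}.
\]
Taking $u=\pm t/(4\Delta)$ shows that $|\sum_x(\Pi_x-\E\Pi_x)|\le8\Delta$ with probability at least $1-2\delta$.

\emph{The corrections.} Put $\tau=\Delta/t$, $D_x=Z_x-\Pi_x$ and $e_x=\E Z_x-\theta_x$. Then
\[
\sum_{x\ \rm good}\E(D_x-e_x)^2\le\sum_{x\ \rm good}(2\Var Z_x+4w_x)\le4\Delta^2/t .
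\]
Projection does not increase variance, so $\sum_x\Var[D_x]_\tau\le4\Delta^2/t+3t\tau^2=7\Delta^2/t$. By Lemma~\ref{lem:conc}(a), $\sum_x[D_x]_\tau$ is within $C\Delta$ of its mean with probability at least $1-2\delta$.

\emph{The bias.} We have $|D_x-[D_x]_\tau|=(|D_x|-\tau)_+\le|e_x|+(D_x-e_x)^2/\tau$. Hence the good values contribute at most $2\Delta+4\Delta$ to $\sum_x|\E(\Pi_x+[D_x]_\tau)-\theta_x|$. Each remaining value contributes at most $\sqrt{2w_x}+\tau$. By Cauchy--Schwarz, these add up to at most $\sqrt{6tw}+3\Delta\le6\Delta$.
\end{proof}

\begin{lemma}\label{lem:priors}
There are laws $\pi_0,\pi_1$ on $\mathbb R$ and a universal constant $D_0\ge1$ with the following property. Let $D$ be an integer and $\theta\in(0,\pi/2]$, with $D\sin\theta\ge D_0$. Let $\xi=\cos\theta-\cos(\theta+u/D)$, and write $\E_j$ for expectation under $u\sim\pi_j$. Then $\E_0\xi^l=\E_1\xi^l$ for $l=0,\dots,D$, and
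\[
\E_1|\xi|-\E_0|\xi|\ge\frac{c\sin\theta}{D},\qquad \E_1|\xi|\le\frac{C\sin\theta}{D}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
Let $\chi\ge0$ be a nonzero, smooth, even function supported in $\{1<|\omega|<2\}$. Let $\psi$ be the real Schwartz function with $\int e^{i\omega u}\psi(u)\,du=-\chi(\omega)$. Its integral is zero, so its positive and negative parts have equal mass. Normalize them to obtain $\pi_1$ and $\pi_0$, respectively. These laws have finite moments, and their characteristic functions agree on $[-1,1]$. For $l\le D$, the function $\xi^l$ is a linear combination of exponentials $e^{i\omega u}$ with $|\omega|\le1$, so the moments agree.

From $|u|=\pi^{-1}\int(1-\cos\omega u)\,\omega^{-2}d\omega$ we get $\int|u|\psi(u)\,du=\pi^{-1}\int\chi(\omega)\omega^{-2}d\omega>0$. Thus $\E_1|u|>\E_0|u|$. Taylor's formula gives $|\xi-u\sin\theta/D|\le u^2/(2D^2)$, and both inequalities follow when $D_0$ is large enough.
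\end{proof}

\paragraph{Reductions for Theorems~\ref{thm:upper} and~\ref{thm:emp}.}
Raising $b$ to $\lceil t\rceil\le2t$ costs only a constant factor in either bound, because $\ln(1+v)\le v$ and $\bar V_n\le2V_n$. So we assume $b\ge t$, which gives
\begin{equation}\label{eq:teL}
te^L=et+b\le4b .
\end{equation}
If $n<3t$, the output $\ell(0)$ satisfies both bounds, so we assume $n\ge3t$. At least $n/3$ records are then available for the pilot and main samples. By Lemma~\ref{lem:conc}(d), they are too few with probability at most $(3e/25)^{n/3}\le\delta$. At this cost we may analyze two independent Poisson samples, drawn from an infinite continuation of the data.

Condition on everything except the main sample. If $y_x=(r_x-c_x)/s_x$ lies in $[-\frac12,\frac12]$, then Lemma~\ref{lem:cell} applies to $\widehat F_x$ with $\sigma=\sigma_x/s_x$. Since $f(c_x)^2\le2(r_x-\hat r)^2+s_x^2/2$, we also have
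\begin{equation}\label{eq:Z}
\E Z_x-\theta_x=s_x\big(\E\widehat F_x-\lambda_x\varphi_x(y_x)\big),\qquad
\Var Z_x\le4w_x+\lambda_xs_x^2+2s_x^2\Var\widehat F_x .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $K=0$, then $|\ell(0)-g|\le B\le C_1B\cE$. Otherwise each of the three terms in~\eqref{eq:rate} is at most $1/(C_1K)$, and $1/K\le2C_1\cE$. In particular $Mt\le n$, so $M\le T:=\sqrt{Mn/t}$. The rest of the proof uses only
\begin{equation}\label{eq:used}
0\le U\le T,\qquad r_x\in[0,1],\qquad \E[U^2\,|\,X=x]\le M .
\end{equation}
By Lemma~\ref{lem:conc}(a), $|\hat r-\bar r|\le C\sqrt{Mt/n}\le C/K$ with probability at least $1-2\delta$. On this event $tw\le CnMt\le Cn^2/K^2$. Also $Tt\le n/K$. Call every value good, and note that $|y_x|\le\frac12$.

By~\eqref{eq:bias}, Cauchy--Schwarz and $\Omega=K\sqrt{b/n}$,
\[
\sum_x|\E Z_x-\theta_x|\le C\big(n/K+\sqrt{nb}/\Omega+b/\Omega^2\big)\le Cn/K .
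\]

Next we bound the exponent $\Psi$. The first term of~\eqref{eq:rate} gives $\Omega^2\le L/C_1^2$. With $\nu=\sqrt{MbL/n}$, the second gives $K\ln(1+\nu)\le L/C_1$. Since $\ln(1+\nu)\ge\nu/(1+\nu)$,
\[
1+\frac{M\Omega^2}{K}=1+\frac{\nu^2K}{L}\le1+\frac{\nu^2}{\ln(1+\nu)}\le(1+\nu)^2 .
\]
As $\sigma_x^2\le M$, it follows that $\Psi\le L/C_1^2+2L/C_1\le L/C_0$ for every $x$. By~\eqref{eq:var} and~\eqref{eq:teL},
\[
t\sum_x\Var\widehat F_x\le C\,te^L\,\Omega^{-2}\big(n+b\Omega^{-2}\big)\le Cn^2/K^2 .
\]
Together with~\eqref{eq:Z} and $tm\le n^2/K^2$, this gives $t\sum_x\Var Z_x\le Cn^2/K^2$.

So Lemma~\ref{lem:clip} applies with $\Delta=C_2n/K$ once $C_2$ is large enough. It yields $|\widehat G_1-g|\le CB/K\le CB\cE$. The failure probabilities add up to at most $7\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let all other features be constant, and let the other action always have reward zero. It suffices to prove the bound separately for each of the three terms in~\eqref{eq:rate}, capped at $1$.

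\emph{The third term.} Take two equally likely values with mean rewards $\frac12\pm\epsilon$, so that $g=\epsilon$. Compare $\epsilon=0$ with $\epsilon=\frac14\min(1,\sqrt{Mt/n})$. The Kullback--Leibler divergence of the data under the second from the data under the first is at most $4n\epsilon^2/M\le t/4$. By Lemma~\ref{lem:test}, the errors of any test sum to at least $\frac12\delta^{1/4}>2\delta$. So in one of the two cases, $\widetilde G$ errs by at least $\epsilon/2$ with probability greater than $\delta$.

This proves the theorem if $t>n$, or if $L$ is below any given universal constant, because then $\cE\le C\min(1,\sqrt{Mt/n})$. From now on, $t\le n$ and $L\ge L_0$ for a large universal $L_0\ge D_0$. In particular $b\ge t$ and $\sqrt{t/b}\le2e^{-L/2}$.

\emph{A reduction.} Let $J=\lfloor b/2\rfloor\ge b/3$. Given numbers $\alpha_j,\beta_j\ge0$ with $\alpha_j+\beta_j\ge16n/J$, put $\Sigma=\sum_{j\le J}(\alpha_j+\beta_j)$. Give each of the values $2j-1$ and $2j$ probability $(\alpha_j+\beta_j)/(2\Sigma)$. Give them Bernoulli rewards with means $\alpha_j/(\alpha_j+\beta_j)$ and $\beta_j/(\alpha_j+\beta_j)$, respectively. Then
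\[
\bar r=\frac12,\qquad g=\frac{\sum_j|\alpha_j-\beta_j|}{2\Sigma}.
\]
Suppose $\Poi(\Sigma)$ records are observed. The $j$-th pair of values produces six independent Poisson counts: two of mean $\alpha_j/(2M)$, two of mean $\beta_j/(2M)$, and two, from the other action, of mean $(1-1/M)(\alpha_j+\beta_j)/2$.

Draw the $(\alpha_j,\beta_j)$ independently from one of two priors, and let $Q_0,Q_1$ be the resulting laws of the six counts. Suppose that for some $\gamma>0$ and $g_1\ge g_0+\gamma$:
\begin{enumerate}[(i)]
\item $\TV(Q_0,Q_1)\le e^{-4L}$;
\item under the two priors, $g$ is within $\gamma/4$ of $g_0$ and of $g_1$, respectively, with probability at least $1-\delta/2$.
\end{enumerate}
We claim that $\Pr(|\widetilde G-g|\ge\gamma/4)>\delta$ for some choice of the parameters.

If not, put the records in random order, apply $\widetilde G$ to the first $n$, and compare the result with $(g_0+g_1)/2$. Since $\Sigma\ge16n$, fewer than $n$ records arrive with probability at most $e^{-2n}\le\delta/2$. The two errors of this test therefore sum to at most $4\delta$. But by Lemma~\ref{lem:test} and $be^{-L}\le t$, they sum to at least
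\[
(1-e^{-4L})^J\ge\exp(-be^{-4L})\ge\delta^{1/20}>4\delta .
\]
This proves the claim.

Both constructions below use independent copies $\xi_j\in[-2,2]$ of the variable in Lemma~\ref{lem:priors}. By Lemma~\ref{lem:conc}(b) with $u=2t$, with probability at least $1-4\delta^2\ge1-\delta/2$,
\begin{equation}\label{eq:hoeff}
\Big|\frac1J\sum_j\xi_j-\E\xi\Big|\le14e^{-L/2}\quad\text{and}\quad\Big|\frac1J\sum_j|\xi_j|-\E|\xi|\Big|\le14e^{-L/2}.
\end{equation}

\emph{The second term.} Let $\nu=\sqrt{MbL/n}$ and set
\[
\varrho=\ln(e+\nu),\quad \eta=\frac{\nu}{6(e+\nu)},\quad D=\Big\lceil D_0+\frac{8L}\varrho\Big\rceil,\quad \theta=\frac\pi2,\quad \Lambda=\frac{16n}J .
\]
Here $|\xi|\le1$. Take $\alpha=\Lambda(1+\eta\xi)$ and $\beta=\Lambda(1-\eta\xi)$, so that $g=\frac{\eta}{2J}\sum_j|\xi_j|$. Since $D\le10L$, Lemma~\ref{lem:priors} and~\eqref{eq:hoeff} give (ii) with $\gamma=c\eta/D$ when $L_0$ is large.

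For (i), use the law of the counts at $\xi=0$ as a reference measure. The likelihood ratios at $\xi$ and $\xi'$ have inner product $e^{v\xi\xi'}$, where
\[
v=\frac{2\Lambda\eta^2}{M}\le\frac{96L\eta^2}{\nu^2}=\frac{8L}{3(e+\nu)^2}.
\]
Hence $ev/D\le\varrho/(e+\nu)^2\le e^{-\varrho}$. By Cauchy--Schwarz and the matching of moments,
\[
\TV(Q_0,Q_1)^2\le\frac14\sum_{l>D}\frac{v^l}{l!}\big(\E_1\xi^l-\E_0\xi^l\big)^2\le\sum_{l>D}e^{-\varrho l}\le e^{-\varrho D}\le e^{-8L}.
\]
Finally, $\eta\ge c\min(1,\nu)$ and $\eta\varrho\ge c\ln(1+\nu)$. Therefore
\[
\gamma\ge c\,\eta\min(1,\varrho/L)\ge c\min\big(1,\ L^{-1}\ln(1+\nu)\big).
\]

\emph{The first term.} If $n>bL/48$, then $\sqrt{bL/n}<7$, so $L^{-1}\ln(1+\nu)\ge\frac18\sqrt{b/(nL)}$ and the previous case suffices. So assume $n\le bL/48$, and set
\[
\Lambda=\max\big(16n/J,\ D_0^2/L\big)\in[1/L,\,L],\qquad D=\lceil30L\rceil .
\]
Choose $\theta\in(0,\pi/2]$ with $L(1-\cos\theta)=\Lambda$. Then $\Lambda/L\le\sin^2\theta\le2\Lambda/L$, so $D\sin\theta\ge D_0$. Take $\beta=\Lambda$ and
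\[
\alpha=\Lambda+L\xi=L\big(1-\cos(\theta+u/D)\big)\in[0,2L].
\]

The six counts can be generated from independent $\Poi(\alpha)$ and $\Poi(\beta)$ counts by a random assignment that does not depend on $\alpha$ or $\beta$. Thus $\TV(Q_0,Q_1)$ is at most the distance between the two mixtures of $\Poi(\alpha)$. Expanding $e^{-\alpha}$ in the Poisson probabilities,
\[
\TV(Q_0,Q_1)\le\sum_{j,l\ge0}\frac{|\E_1\alpha^{j+l}-\E_0\alpha^{j+l}|}{j!\,l!}\le\sum_{l>D}\frac{(4L)^l}{l!}\le\sum_{l>D}e^{-l}\le e^{-4L},
\]
where we used $4e^2<30$. This is (i).

By Lemma~\ref{lem:priors}, $\E(\alpha+\beta)$ is the same under both priors and is at most $2\Lambda+C\sqrt{\Lambda/L}\le C\Lambda$. The same lemma gives $\E_1|\alpha-\beta|-\E_0|\alpha-\beta|\ge c\sqrt{\Lambda/L}$. So the numbers $g_j=\E_j|\alpha-\beta|/(2\E(\alpha+\beta))$ differ by at least $\gamma=c/\sqrt{\Lambda L}\ge c/L$. Since $\Sigma/J\ge\Lambda\ge1/L$, on the event~\eqref{eq:hoeff} we have $|g-g_j|\le CL^2e^{-L/2}$. This gives (ii) when $L_0$ is large. By the choice of $\Lambda$, $\gamma\ge c\min\big(1,\sqrt{b/(nL)}\big)$.
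\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:emp}]
We use only $0\le U\le M$, with $r_x$, $\bar r$ and $g$ defined from the conditional means of $U$. This also suffices in the case $n<3t$, where $|\ell(0)-g|\le BM\le3BMt/n$.

Call $x$ good if
\[
\lambda_x\le24(N'_x+L),\qquad \sigma_x\le s_x,\qquad |r_x-c_x|\le s_x/2 .
\]
By Lemma~\ref{lem:conc}(d), the first condition fails with probability at most $e^{-3L}$. If $N'_x\le2L$, the other two hold because $s_x\ge2M$. Given $N'_x>2L$, we have $N'_x+L\le3(N'_x-1)$ and $N'_x+L\le\frac32N'_x$. Parts (b) and (c) of Lemma~\ref{lem:conc}, with $u=3L$ and $C_1\ge5$, then show that these two conditions fail with total probability at most $3e^{-3L}$.

So each value is bad with probability at most $4e^{-3L}\le e^{-L}\le t/b$, independently of the others. By the exponential Markov inequality, more than $3t$ values are bad with probability at most $e^{(e-1)t-3t}\le\delta$.

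By parts (a) and (c) of Lemma~\ref{lem:conc}, with probability at least $1-3\delta$,
\[
\Var U\le C\big(V'+M^2t/n\big),\qquad |\hat r-\bar r|\le C\big(\sqrt{tV'/n}+Mt/n\big).
\]
On this event $tw\le C(ntV'+M^2t^2)$.

For a good value, put $\gamma_x^2=s_x^2\Omega^{-2}(\lambda_x+\Omega^{-2})$. As $\Omega^{-2}=C_1/L\le C_1L$, we have $\gamma_x^2\le C(S_x/L+M^2)$. The choice of $K$ gives $\lambda_x/K\le\sqrt{\lambda_x}/\Omega$, and $\sigma_x\le s_x$ gives $\Psi\le2\Omega^2\le L/C_0$. Also $\lambda_xs_x^2\le\Omega^2\gamma_x^2\le e^L\gamma_x^2$. By Lemma~\ref{lem:cell} and~\eqref{eq:Z},
\[
|\E Z_x-\theta_x|\le C\gamma_x,\qquad \Var Z_x\le4w_x+Ce^L\gamma_x^2 .
\]
By Cauchy--Schwarz and~\eqref{eq:teL}, with sums over good values,
\[
\Big(\sum\gamma_x\Big)^2+te^L\sum\gamma_x^2\le5b\sum\gamma_x^2\le C\big(bS/L+M^2b^2\big).
\]
Since $t\le b$, Lemma~\ref{lem:clip} applies with $T=M$ and the $\Delta$ of Table~\ref{tab:tuning}, once $C_2$ is large enough. It gives $|\widehat G_2-g|\le CB\Delta/n$.

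A sum of squares about the mean cannot decrease when records are added. Hence $S\le n\bar V_n$ and $V'\le3V_n$, which yields the stated bound. The failure probabilities add up to at most $9\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
The hypothesis gives $\E[U^2\,|\,X=x]\le M$. Truncation at $T=\sqrt{Mn/t}$ lowers each $r_x$, and $\bar r$, by at most $M/T=\sqrt{Mt/n}$, and leaves them in $[0,1]$. It therefore changes $g$ by at most $2B\cE$. The truncated variable satisfies~\eqref{eq:used}, so the proof of Theorem~\ref{thm:upper} applies to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $\tilde X$ be the bin containing $X$, and let $\tilde g=\E\,\ell\big(\E[U\,|\,\tilde X]-\E U\big)$. By Jensen's inequality and the Lipschitz condition,
\[
\E\big|\E[U\,|\,\tilde X]-r_X\big|\le\operatorname{bias}+\Gamma/b,\qquad |\E U-\E r_X|\le\operatorname{bias}.
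\]
Thus $|\tilde g-g|\le B(2\operatorname{bias}+\Gamma/b)$. The proof of Theorem~\ref{thm:emp} used only $0\le U\le M$, so its bound holds for $|\widehat G_2-\tilde g|$. Substituting $t\le b\le2(n\ln n)^{1/3}$ and $L\ge\frac1{12}\ln n$ completes the proof.
\end{proof}

\end{document}
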